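\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}


\begin{document}

\title{Boundary observation in shape optimization: a short proof of the derivative formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Murea and Tiba for the directional derivative of a
penalized boundary cost, where the unknown boundary is a periodic orbit of a Hamiltonian system.
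The first section recalls the known proof, which needs the continuity and the differentiability
of the period. In Section 2, a classical normal flow parametrizes all the perturbed boundaries
over one fixed interval. In Section 3, the formula follows, under weaker hypotheses, from a first
order expansion and the integration of an exact derivative. No estimate of the perturbed period
is used, and its differentiability becomes a corollary.

\vspace{3mm}
\textbf{MSC 2020:} 49Q10; 49Q12
\end{abstract}

\section{Introduction}

Integrals over moving boundaries have been differentiated since the time of Hadamard, and the
theory is presented in the monographs of Sokolowski and Zol\'esio \cite{SZ}, Delfour and
Zol\'esio \cite{DZ}, Henrot and Pierre \cite{HP}. There, the boundary is moved by a vector field.
In the functional variations of Neittaanm\"aki, Pennanen and Tiba \cite{NPT}, the unknown set is
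written as $\Omega_g=\{g<0\}$ and one replaces the level function $g$ by $g+\lambda r$.

In this setting, Murea and Tiba \cite{MT} study the planar problem $(\mathcal{P})$:
\begin{gather}
\min_{g\in\mathcal{F}}\int_{\partial\Omega_g} j\left(\bx,\nabla y(\bx)\right)d\sigma,
\label{cost}\\
-\Delta y=f\ \hbox{ in }\Omega_g,
\label{pde}\\
y=0\ \hbox{ on }\partial\Omega_g,
\label{bc}
\end{gather}
where $\mathcal{F}$ is a family of level functions. Following Tiba \cite{T18}, they extend the
state equation to a fixed domain $D$, penalize (\ref{bc}), and write each boundary integral over
one period $[0,T_g]$ of the Hamiltonian system of $g$. Their main result, on which their discrete
gradient is built, is formula (3.14) of \cite{MT}. It gives the directional derivative of the
penalized cost in terms of the solution $\bw$ of the linearized Hamiltonian system.

The difficulty in the proof from \cite{MT} is that the interval $[0,T_{g+\lambda r}]$ moves with
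$\lambda$. That proof rests on a chain of results: the periodicity of the orbits, obtained from
the Poincar\'e-Bendixson theory \cite{T18}; the localization of the perturbed level sets
\cite{T18}; the continuity of the period \cite[Proposition 2.4]{MT19}; and its differentiability
\cite[Proposition 4.2]{MT20}. The integral between $T_g$ and $T_{g+\lambda r}$ is then estimated
separately. The same route is taken for Neumann conditions in \cite{MT20}, and we know of no other
proof of the formula.

Here we move the boundary by a normal flow, so that the interval stays fixed. Differentiating
under the integral sign gives the desired formula with a normal velocity $\bV$ in place of $\bw$.
The difference $\bw-\bV$ is tangent to the boundary, hence it contributes only the integral of an
exact derivative, and this is zero under the hypotheses of \cite{MT}. The first link of the above
chain is replaced by a compactness argument and the other three are not needed. Apart from
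calculus, we use only the basic theorem on ordinary differential equations and interior
regularity for the Laplacian. As a result, $\partial D$ may be arbitrary (it is $\cC^{2,1}$ in
\cite{MT}) and the variation of the control need only be in $L^p$ (instead of $W^{1,p}$).

The two devices are classical. The normal flow is the one associated with a level function in the
speed method \cite{DZ}; see also Milnor \cite[Section 3]{Mi}, and Laurain \cite{La} for the link
between perturbations of level functions and shape derivatives. That tangential variations
produce only endpoint terms is familiar from the first variation of arc length. In the Hamiltonian
setting, the closest work is Betz \cite{Be}, which proceeds in the opposite direction: it starts
from the known results on perturbed orbits, builds a velocity field from $\bw$ and identifies its
normal component. Our contribution is to show that these devices remove the study of the period
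from the proof.

Section 2 fixes the notation and proves two facts on level curves. Section 3 recalls the
penalization and its approximation property, and then proves the derivative formula,
Proposition \ref{prop:main}.

\section{Preliminaries on level curves}

Let $D\subset\mathbb{R}^2$ be a bounded domain, $2<p<\infty$ and $f\in L^p(D)$. Every
$g\in\mathcal{F}$ is assumed to be in $\cC^2(\overline D)$ and to satisfy
\begin{equation}\label{reg}
g>0\ \hbox{ on }\partial D,\qquad
\nabla g\neq0\ \hbox{ on }\cG_g=\{\bx\in D;\ g(\bx)=0\}.
\end{equation}
Then $\cG_g$ is compact and it is the boundary of $\Omega_g=\{\bx\in D;\ g(\bx)<0\}$. Further
constraints, such as $g\leq 0$ on a given subdomain $E$, may be included in the definition of
$\mathcal{F}$. With the rotation $R(a_1,a_2)=(-a_2,a_1)$, the Hamiltonian system of $g$ is
\begin{equation}\label{ham}
\bz'=R\nabla g(\bz),\qquad \bz(0)=\bx^0\in\cG_g .
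\end{equation}

We use two textbook facts.

\medskip\noindent
(A) (Hartman \cite{Ha}, Ch. II and V.) Let $\bX$ be of class $\cC^1$ on an open set
$U\subset\mathbb{R}\times\mathbb{R}^2$. The Cauchy problem for $d\bx/d\lambda=\bX(\lambda,\bx)$
has a unique solution, which continues as long as its graph stays in a compact subset of $U$. It
is a $\cC^1$ function of $\lambda$ and of the initial point, jointly.

\medskip\noindent
(B) (Gilbarg and Trudinger \cite{GT}, Ch. 9, and the Sobolev embedding.) If $\varphi\in H^1_0(D)$
and $-\Delta\varphi=h\in L^p(D)$, then $\varphi\in\cC^1(D)$ and
$\|\varphi\|_{\cC^1(K)}\leq C_K\|h\|_{L^p(D)}$ for each compact $K\subset D$. If
$h\in W^{1,p}(D)$, then $\varphi\in\cC^2(D)$.

\medskip
The first statement is due to Tiba \cite{T18}. We prove it by the usual argument for compact
manifolds of dimension one.

\begin{proposition}\label{prop:orbit}
Under (\ref{reg}), $\cG_g$ has finitely many components. The solution $\bz$ of (\ref{ham}) is of
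class $\cC^2$, has a least period $T_g>0$, and maps $[0,T_g)$ bijectively onto the component
containing $\bx^0$.
\end{proposition}

\noindent
\textbf{Proof.}
Since $g(\bz)$ is constant, $\bz$ stays in the compact set $\cG_g$ and exists on $\mathbb{R}$. It
is $\cC^2$ by (\ref{ham}). Near a point where $\partial_2g\neq0$, the set $\cG_g$ is a graph over
the first axis and $z_1'\neq0$; the case $\partial_1g\neq0$ is symmetric. Hence
$\bz:\mathbb{R}\to\cG_g$ is an open map. The orbits therefore partition $\cG_g$ into connected,
relatively open sets. So they are its components, they are finite in number, and each is compact.
By compactness, one of the open sets $\bz((-k,k))$ is the whole orbit, and $\bz$ is not injective.
By uniqueness, $\bz(s)=\bz(t)$ exactly when $s-t$ is a period. There is a least positive period
because $\bz$ is continuous and not constant.\quad$\Box$

\medskip
Write $T=T_g$, take any $r\in\cC^2(\overline D)$ and set
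\begin{equation}\label{V}
g_\lambda=g+\lambda r,\qquad
\bV(t)=-\frac{r\,\nabla g}{|\nabla g|^2}\,(\bz(t)).
\end{equation}

\begin{proposition}\label{prop:flow}
For $|\lambda|$ small, $g_\lambda$ satisfies (\ref{reg}) and there is a homeomorphism
$\Phi_\lambda:\cG_g\to\cG_{g_\lambda}$, fixing the points where $r=0$, such that
\begin{equation}\label{gamma}
\gamma_\lambda:=\Phi_\lambda\circ\bz=\bz+\lambda\bV+o(\lambda)\quad\hbox{in }\cC^1([0,T])^2 .
\end{equation}
\end{proposition}

\noindent
\textbf{Proof.}
Condition (\ref{reg}) means that $\min_{\partial D}g>0$ and
$\min_{\overline D}(|g|+|\nabla g|)>0$, so it holds for $g_\lambda$ on some interval
$|\lambda|\leq\delta$. Thus $S=\{(\lambda,\bx);\ |\lambda|\leq\delta,\ \bx\in\cG_{g_\lambda}\}$ is
a compact subset of the open set
$U=\{(\lambda,\bx)\in\mathbb{R}\times D;\ \nabla g_\lambda(\bx)\neq0\}$. On $U$, consider the
equation with $\cC^1$ right-hand side
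$$
\frac{d\bx}{d\lambda}=\bX(\lambda,\bx):=-\frac{r\,\nabla g_\lambda}{|\nabla g_\lambda|^2}\,(\bx).
$$
Along its solutions,
$\frac{d}{d\lambda}\,g_\lambda(\bx(\lambda))=r+\nabla g_\lambda\cdot\bX=0$. By (A), a solution
through a point of $S$ exists and stays in $S$ for all $|\lambda|\leq\delta$. Following the
solutions from $0$ to $\lambda$ defines $\Phi_\lambda$, and following them backwards defines its
inverse. The zeros of $r$ on $\cG_g$ do not move. Finally,
$$
\gamma_\lambda(t)=\bz(t)+\int_0^\lambda\bX(\mu,\gamma_\mu(t))\,d\mu .
$$
By (A), the integrand is $\cC^1$ in $(\mu,t)$. Hence it tends to $\bX(0,\bz)=\bV$ in
$\cC^1([0,T])^2$ as $\mu\to0$, which gives (\ref{gamma}).\quad$\Box$

\section{Approximation and directional derivative}

For $\epsilon>0$, the penalized problem of \cite{MT} is
\begin{gather}
\min_{g,u}\int_{\cG_g}\Big[j(\bx,\nabla y)+\frac1\epsilon\,y^2\Big]d\sigma,
\label{pen}\\
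-\Delta y=f+g_+^2u\ \hbox{ in }D,\qquad y\in H^1_0(D),
\label{state}
\end{gather}
where $g\in\mathcal{F}$, $u$ is measurable and $g_+^2u\in L^p(D)$. By Proposition
\ref{prop:orbit}, the cost is a finite sum, with one term
\begin{equation}\label{term}
\int_0^{T_g}\Big[j\big(\bz(t),\nabla y(\bz(t))\big)+\frac1\epsilon\,y(\bz(t))^2\Big]|\bz'(t)|\,dt
\end{equation}
for each component of $\cG_g$. This is the form used in \cite{MT}.

The next statement explains the choice of (\ref{pen}). We include it for completeness, with the
extension argument of \cite{MT19}, \cite{MT}. It is not used afterwards.

\begin{proposition}\label{prop:approx}
Let $j$ be a Carath\'eodory function, Borel in $\bx$, with $j\geq-c$ for some $c\geq0$, and let
$M>\inf(\mathcal{P})$ be a positive constant. Let $[g_n,u_n]$ be a minimizing sequence in
(\ref{pen}), with states $y_n$, and let $\ell_n$ be the length of $\cG_{g_n}$. Then $y_n$ solves
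(\ref{pde}) in $\Omega_{g_n}$, and
$$
\limsup_{n\to\infty}\int_{\cG_{g_n}}j(\bx,\nabla y_n)\,d\sigma\leq\inf(\mathcal{P}),\qquad
\int_{\cG_{g_n}}y_n^2\,d\sigma\leq\epsilon(M+c\,\ell_n)\ \hbox{ for large }n.
$$
\end{proposition}

\noindent
\textbf{Proof.}
For $g\in\mathcal{F}$, the set $\Omega_g$ is of class $\cC^2$ and $\overline{\Omega}_g\subset D$.
So the solution of (\ref{pde}), (\ref{bc}) is in $W^{2,p}(\Omega_g)$ and has an extension
$\widetilde y\in W^{2,p}_0(D)$, by \cite[Theorems 9.15 and 7.25]{GT}. Put
$u=-(\Delta\widetilde y+f)/g^2$ where $g>0$, and $u=0$ elsewhere. Then $\widetilde y$ solves
(\ref{state}) and vanishes on $\cG_g$. Thus the infimum in (\ref{pen}) is at most
$\inf(\mathcal{P})$. The three assertions now follow from $(g_n)_+=0$ in $\Omega_{g_n}$, from
$y_n^2\geq0$ and from $j\geq-c$, respectively.\quad$\Box$

\begin{remark}
We get the bound $C\epsilon$ of \cite[(3.7)]{MT} if $j\geq0$ or if $\ell_n$ is bounded. In general,
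the length cannot be omitted. Take $j\equiv-1$, $f=0$, $\ell_n\to\infty$ and states
$y_n\in\cC_c^\infty(D)$ equal to $(\epsilon/2)^{1/2}$ near $\overline{\Omega}_{g_n}$. The cost is
$-\ell_n/2$, so the sequence is minimizing, while the integral of $y_n^2$ is $\epsilon\ell_n/2$.
Under the constraint $g\leq0$ on $E$ imposed in \cite{MT}, the isoperimetric inequality bounds
$\ell_n$ from below, so the mean value of $y_n^2$ on $\cG_{g_n}$ is always of order $\epsilon$.
\end{remark}

We turn to the derivative. Fix $g\in\mathcal{F}$, $r\in\cC^2(\overline D)$, $u,v\in L^p(D)$, a
component $\Gamma$ of $\cG_g$ and $\bx^0\in\Gamma$. Let $y^\lambda$ solve (\ref{state}) for the
pair $[g+\lambda r,u+\lambda v]$, and put
\begin{equation}\label{J}
F_\lambda=j(\cdot,\nabla y^\lambda)+\frac1\epsilon\,(y^\lambda)^2,\qquad
J(\lambda)=\int_{\Phi_\lambda(\Gamma)}F_\lambda\,d\sigma .
\end{equation}
We write $y=y^0$ and $F=F_0$. The sets $\Phi_\lambda(\Gamma)$ are exactly the components of
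$\cG_{g_\lambda}$, so the perturbed cost is the sum of the terms $J(\lambda)$ and it is enough to
treat one of them. (On a component which carries only the penalization, take $j=0$.) If
$r(\bx^0)=0$, as in \cite{MT}, then $\Phi_\lambda(\Gamma)$ is the component through $\bx^0$. In
that case $J(\lambda)$ is precisely (\ref{term}) for the perturbed pair, with the same initial
point.

The system in variations is
\begin{gather}
-\Delta q=g_+^2v+2g_+u\,r\ \hbox{ in }D,\qquad q\in H^1_0(D),
\label{q}\\
\bw'=R\big(H(g)(\bz)\,\bw+\nabla r(\bz)\big),\qquad \bw(0)=\bV(0),
\label{w}
\end{gather}
where $H$ denotes the Hessian matrix. Both problems are linear and uniquely solvable, with
$\bw\in\cC^1([0,T])^2$. If $r(\bx^0)=0$, then $\bw(0)=0$ and these are the equations (3.8)-(3.12)
of \cite{MT}.

\begin{proposition}\label{prop:var}
(i) $y^\lambda=y+\lambda q+O(\lambda^2)$ in $\cC^1(K)$, for each compact $K\subset D$.

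\noindent
(ii) $\bw-\bV=a\,\bz'$ for a scalar function $a\in\cC^1([0,T])$ with $a(0)=0$.
\end{proposition}

\noindent
\textbf{Proof.}
(i) The inequality $|(s+\tau)_+^2-s_+^2-2s_+\tau|\leq\tau^2$ gives
$|\Delta(y^\lambda-y-\lambda q)|\leq C\lambda^2(|u|+|v|)$ for $|\lambda|\leq1$, and (B) applies.

(ii) Let $\bb=H(g)(\bz)\bw+\nabla r(\bz)$, so that $\bw'=R\bb$. As $R$ is skew-symmetric,
$$
\big(\nabla g(\bz)\cdot(\bw-\bV)\big)'=\big(\nabla g(\bz)\cdot\bw+r(\bz)\big)'
=R\nabla g(\bz)\cdot\bb+\nabla g(\bz)\cdot R\bb=0 .
$$
Since $\bw(0)=\bV(0)$, the vector $\bw-\bV$ is orthogonal to $\nabla g(\bz)$, that is, parallel to
$\bz'$. Take $a=(\bw-\bV)\cdot\bz'/|\bz'|^2$.\quad$\Box$

\medskip
Since $\bV$ and $\bz'$ have period $T$, the number $\theta:=-a(T)$ is given by
\begin{equation}\label{theta}
\theta=-\frac{(\bw(T)-\bw(0))\cdot\bz'(0)}{|\bz'(0)|^2}.
\end{equation}

We can now state the main result. The gradients of $j$ in its two vector arguments are denoted by
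$\nabla_1j$, $\nabla_2j$. In (\ref{formula}), $y$, $q$ and their derivatives are evaluated at
$\bz(t)$, and $j$ and its gradients at $(\bz(t),\nabla y(\bz(t)))$.

\begin{proposition}\label{prop:main}
Let $j\in\cC^1(D\times\mathbb{R}^2)$ and $f,u\in W^{1,p}(D)$. Then $J$ is differentiable at $0$,
for every direction $[v,r]\in L^p(D)\times\cC^2(\overline D)$. If $j(\bx^0,\cdot)\equiv0$ and
$y(\bx^0)=0$, then $J'(0)$ equals
\begin{align}
&\int_0^T\Big[\nabla_1j\cdot\bw+\nabla_2j\cdot H(y)\bw+\nabla_2j\cdot\nabla q
+\frac2\epsilon\,y\,(\nabla y\cdot\bw+q)\Big]|\bz'|\,dt
\nonumber\\
&\qquad+\int_0^T\Big[j+\frac1\epsilon\,y^2\Big]\frac{\bz'\cdot\bw'}{|\bz'|}\,dt .
\label{formula}
\end{align}
Without the two conditions at $\bx^0$, one has to add $\theta F(\bx^0)|\nabla g(\bx^0)|$ to
(\ref{formula}).
\end{proposition}

\noindent
\textbf{Proof.}
As $f+g_+^2u\in W^{1,p}(D)$, (B) gives $y\in\cC^2(D)$, so $F\in\cC^1(D)$. By Proposition
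\ref{prop:var}(i), $F_\lambda=F+\lambda\dot F+o(\lambda)$ uniformly on compact subsets of $D$, with
$\dot F$ continuous. By the chain rule,
$$
\dot F=\nabla_2j\cdot\nabla q+\frac2\epsilon\,yq,\qquad
\nabla F=\nabla_1j+H(y)\nabla_2j+\frac2\epsilon\,y\nabla y .
$$
So (\ref{formula}) is $\int_\Gamma\dot F\,d\sigma+L(\bw)$, where $L$ is the linear form
$$
L(\bW)=\int_0^T\Big[\nabla F(\bz)\cdot\bW\,|\bz'|+F(\bz)\,\frac{\bz'\cdot\bW'}{|\bz'|}\Big]dt,
\qquad \bW\in\cC^1([0,T])^2 .
$$

The curve $\gamma_\lambda$ maps $[0,T)$ bijectively onto $\Phi_\lambda(\Gamma)$, hence
$J(\lambda)=\int_0^TF_\lambda(\gamma_\lambda)|\gamma_\lambda'|\,dt$. By (\ref{gamma}) and
$\bz'\neq0$, we have, uniformly on $[0,T]$,
\begin{align*}
F_\lambda(\gamma_\lambda)&=F(\bz)+\lambda\big(\dot F(\bz)+\nabla F(\bz)\cdot\bV\big)+o(\lambda),\\
|\gamma_\lambda'|&=|\bz'|+\lambda\,\frac{\bz'\cdot\bV'}{|\bz'|}+o(\lambda).
\end{align*}
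Multiplying and integrating, we obtain $J'(0)=\int_\Gamma\dot F\,d\sigma+L(\bV)$.

It remains to compare $L(\bV)$ with $L(\bw)$. Since
$\bz'\cdot(a\bz')'/|\bz'|=(a|\bz'|)'$, Proposition \ref{prop:var}(ii) yields
$$
L(\bw)-L(\bV)=L(a\bz')=\int_0^T\big(F(\bz)\,a\,|\bz'|\big)'dt
=-\theta F(\bx^0)|\nabla g(\bx^0)| .
$$
This proves the general formula. The two conditions at $\bx^0$ give $F(\bx^0)=0$.\quad$\Box$

\begin{remark}
For $r(\bx^0)=0$, the expression (\ref{formula}) is formula (3.14) of \cite{MT}, term by term. The
smoothness hypothesis listed there is $j(\bx,\cdot)\in\cC^1(\mathbb{R}^2)$, but the formula
contains $\nabla_1j$ and its proof uses the chain rule in both arguments. We have therefore
written it as joint $\cC^1$ regularity, as is done in \cite[Proposition 4.3]{MT20}. The analogue
of the term containing $\theta$ appears in that proposition, for the Neumann problem.
\end{remark}

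The result on the period which is the key step of the earlier proof,
\cite[Proposition 4.2]{MT20}, is now a special case.

\begin{corollary}
If $r(\bx^0)=0$, then $\lambda\mapsto T_{g+\lambda r}$ has the derivative $\theta$ at $\lambda=0$.
\end{corollary}

\noindent
\textbf{Proof.}
The identity $J'(0)=\int_\Gamma\dot F\,d\sigma+L(\bw)+\theta F(\bx^0)|\nabla g(\bx^0)|$ was derived
using only that, near $\Gamma$, $F$ is $\cC^1$, $\dot F$ is continuous and
$F_\lambda=F+\lambda\dot F+o(\lambda)$ uniformly. Apply it to $F_\lambda=1/|\nabla g_\lambda|$, for
which $J(\lambda)=T_{g+\lambda r}$. With $\bb$ as in the proof of Proposition \ref{prop:var}, we
have along $\bz$
$$
(\dot F+\nabla F\cdot\bw)\,|\bz'|=-\frac{\nabla g\cdot\bb}{|\nabla g|^2}
=-F\,\frac{\bz'\cdot\bw'}{|\bz'|}.
$$
So the integrals cancel and $J'(0)=\theta$.\quad$\Box$

\end{document}
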